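# Local Metric Learning as Chordal Completion with Matching Measurement Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Local metric learning describes a distance by several models, each valid in one part of the input space. To compare instances from different parts, the C2LM algorithm of Zantedeschi, Emonet and Sebban fits a weight vector to every pair of its $K$ regions. We ask how many of these pairs must be measured when the target is itself generated by local models, that is, when it is the geodesic distance of an unknown field of Mahalanobis matrices. We consider measurements with a small worst-case error. For every regular partition, in every dimension $d\ge2$, the answer is the size of a minimum chordal completion of the adjacency graph of the regions, up to a factor $K^{o(1)}$. This is the fill-in of sparse Gaussian elimination. A set of pairs fixed in advance attains the bound, and no adaptive randomized learner improves on it by more than $K^{o(1)}$. For a cube of dimension $d\ge3$ the answer is $K^{2-2/d+o(1)}$, even if the local models are isotropic and bounded above and below.

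## 1. Introduction

A single Mahalanobis distance is often too rigid for data whose geometry changes from place to place. Local metric learning therefore splits the input space into regions and learns a model on each. This leaves open how to compare two points of different regions. The C2LM algorithm [16] learns, by regression on labeled pairs, a separate convex combination of local models for each *pair* of regions. A training pair enters the loss of only one of these $\Theta(K^2)$ combinations. Pairs of regions without data are filled in by regularization along a minimum spanning tree.

This design raises a question: **how many pairs of regions must be measured for all the others to be determined?**

The triangle inequality alone saves nothing (Section 5). We therefore take the premise of local metric learning literally and assume that the target is the length of a shortest path, measured with unknown local models. We make no smoothness assumption. One might hope that neighboring regions, about $K$ pairs, would then suffice. However, measurement errors add up along a path, so some distant pairs must also be measured.

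We show that their number is governed by a classical parameter. Let $G$ be the adjacency graph of the regions, and let $F(G)$ be the least number of edges in a chordal graph that contains $G$ and has the same vertices. Our contributions are the following.

1. A fixed set of $O(F(G)\log^3K)$ pairs of regions determines all distances, with an error $O(\log K)$ times that of one measurement (Theorem 1).
2. For **every** regular partition, each learner needs $F(G)K^{-o(1)}$ measurements, even if it is adaptive and randomized (Theorem 2).
3. On the cube, the resulting bound $K^{2-2/d-o(1)}$ holds for uniformly well-conditioned local models (Theorem 3).

Section 2 reviews earlier work. Section 3 defines the problem and the algorithm. Section 4 proves the bounds, and Section 5 applies them to specific input spaces.

## 2. Related Work

Hauberg et al. [7] interpreted a collection of local metrics as a Riemannian metric and compared instances by geodesic distance. The guarantee in [16] bounds the gap between training and test loss, and does not say which pairs of regions need data. Recent work on recovering Riemannian distances, such as [9], treats random noise on smooth manifolds.

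Distance queries have mostly been studied on unweighted graphs. With exact answers, a bounded-degree graph on $n$ vertices can be verified with $n^{1+o(1)}$ queries [10]. Approximating a general graph metric within a factor $f$ needs $\Omega(n^2/f)$ queries [14]. These are worst-case statements over a class of graphs. We know of no earlier characterization of the query complexity for each given domain.

Our upper bound adapts known tools. Nested dissection is due to George [6] and was generalized in [12]. Agrawal, Klein and Ravi [1] showed that it nearly minimizes fill-in for bounded-degree graphs, and Lemma 1 is a version of their argument. Cohen [3] used separators to obtain shortest paths with few hops. Chordal completions also underlie customizable contraction hierarchies [4].

The new part is the converse: these structures are nearly optimal among *all* learners. Our layered graph is a variant of the one that Kosowski, Uznański and Viennot [11] used for hub labelings. It rests on the convexity idea of Behrend [2], as do Hesse's lower bounds for shortcuts [8]. We place it in an arbitrary partition by the flow method of Marx [13]. Unlike a hub labeling, a learner may query any two points of a continuum and draw any inference from the answers, so our constructions must control every such query.

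## 3. Learning a Distance from Few Pairs of Regions

### 3.1. Notations

Fix $d\ge2$ and $r\in(0,1/2]$. The letter $C$ denotes positive constants depending only on $d$ and $r$.

**Definition 1** (Regular partition). Let $R_1,\dots,R_K\subset\mathbb R^d$, $K\ge2$, be compact convex sets of diameter at most 1, with disjoint interiors and union $U$. They form a regular partition with adjacency graph $G$ if $G$ is a connected graph on $\{1,\dots,K\}$ and:

- (i) for each edge $zz'$, some ball of radius $r$ consists of a half-ball in $R_z$ and a half-ball in $R_{z'}$;
- (ii) the regions containing any given point induce a connected subgraph of $G$.

A cube cut into equal subcubes, adjacent when they share a facet, is an example. We use two consequences of the definition.

- **(P1)** Each region contains a ball of radius $r/2$. Hence a ball of radius 20 meets at most $C$ regions, and $G$ has maximum degree $\Delta\le C$.
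- **(P2)** The regions meeting a connected subset of $U$ induce a connected subgraph. Otherwise, by (ii), the subset would split into two disjoint nonempty relatively closed sets.

We write $U[X]=\bigcup_{z\in X}R_z$ and $L=1+\lfloor\log_2K\rfloor$.

A *field of local models* is a Borel map $M$ from $U$ to symmetric matrices with $0\preceq M(x)\preceq I$. It may vary inside a region. Its geodesic distance is
$$\rho_M(x,y)=\inf_\gamma\int\sqrt{\dot\gamma^TM(\gamma)\dot\gamma}\,,\tag{1}$$
where $\gamma$ ranges over Lipschitz curves in $U$ from $x$ to $y$. As in [16], singular matrices are allowed. We write $\delta_U=\rho_I$, so that $\rho_M\le\delta_U$.

### 3.2. Measurement Problem

**Definition 2** (Measurement complexity). A measurement of precision $\eta$ at $(x,y)\in U^2$ returns an arbitrary number within $\eta$ of $\rho_M(x,y)$. We denote by $q(\eta,A)$ the least number of measurements with which an adaptive randomized learner can output $\hat\rho$ satisfying
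$$\|\hat\rho-\rho_M\|_\infty\le A\eta$$
with probability at least $2/3$, for every field and all admissible answers.

This is the kind of error that a partition creates. A label attached to two cells of diameter $\eta/2$ gives the distance between any two of their points up to $\eta$.

**Definition 3** (Fill-in). A graph is chordal if it has no induced cycle of length at least four. The fill-in $F(G)$ is the least number of edges of a chordal supergraph of $G$ on the same vertices, counting the edges of $G$.

Let $\omega(G')$ be one plus the treewidth of a graph $G'$. Equivalently, it is the least clique number of a chordal supergraph of $G'$. We put
$$\Phi(G)=\max\sum_j\omega(G_j)^2,\tag{2}$$
where the maximum is over families of vertex-disjoint connected subgraphs $G_j$ of $G$.

**The algorithm.** Every graph $G'$ has a set of at most $\omega(G')$ vertices whose removal leaves components of at most half its size [15]. We build a tree of *parts*, starting from the whole vertex set. In a part $V$, we choose such a set $S_V$ for $G[V]$, and the components of $G[V\setminus S_V]$ become the children of $V$. The tree has at most $L$ levels.

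Let $\partial V$ be the set of vertices outside $V$ with a neighbor in $V$. The *bag* of $V$ is $X_V=S_V\cup\partial V$. Each child $V'$ of $V$ satisfies $\partial V'\subset X_V$.

For $\eta\le1$, choose in each region an $\eta$-net of at most $(3/\eta)^d$ *landmarks*. Assign to each $x\in U$ a landmark $\pi(x)$ with $\delta_U(x,\pi(x))\le\eta$. The learner then proceeds as follows.

1. For every part $V$, it measures all pairs of landmarks in $\pi(U[X_V])$.
2. It joins each measured pair by an edge whose length is the answer plus $\eta$.
3. It outputs as $\hat\rho(x,y)$ the distance from $\pi(x)$ to $\pi(y)$ in this graph.

## 4. Upper and Lower Bounds

We first analyze the algorithm and develop the tools common to both lower bounds. We then instantiate these tools for arbitrary partitions and for the cube.

### 4.1. Theoretical guarantees

**Lemma 1.** $\ \Phi(G)/4\le F(G)\le\sum_V|X_V|^2\le\Delta L^3\,\Phi(G)$.

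*Proof.* A chordal supergraph of $G$ has a clique of size $\omega(G_j)$ among the vertices of each $G_j$. Since $\omega^2=2\binom\omega2+\omega$ and $F\ge K-1$, we obtain $\Phi\le2F+K\le4F$.

Turn every bag into a clique. The resulting graph contains $G$. Eliminate its vertices from the deepest level upwards. When $z\in S_V$ is eliminated, its remaining neighbors lie in the clique $X_V$. The graph is therefore chordal, which gives the second inequality.

For the last one, fix levels $j\le l$ and a part $V'$ of level $j$. A vertex belongs to at most $\Delta$ bags of level $l$, so
$$\sum_{V\subset V',\ V\text{ of level }l}|X_V\cap S_{V'}|^2\le\Delta|S_{V'}|^2.$$
Summing over the disjoint parts $V'$ of level $j$ gives at most $\Delta\Phi$. Each $X_V$ is covered by the at most $L$ sets $S_{V'}$ with $V'\supset V$. The Cauchy–Schwarz inequality costs a factor $L$, and summing over $j,l$ costs $L^2$. □

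**Theorem 1.** For $\eta\le1$, the algorithm makes at most $C\eta^{-2d}L^3F(G)$ measurements, all chosen in advance, and
$$\rho_M-2\eta\le\hat\rho\le\rho_M+8L\eta.\tag{3}$$

*Proof.* By (P1), $|\pi(U[X_V])|\le C\eta^{-d}|X_V|$, so Lemma 1 gives the count. Every edge length exceeds the true distance between its ends by an amount in $[0,2\eta]$. The triangle inequality gives the left side of Eq. 3.

Call a curve *covered* if both of its ends lie in $U[X_V]$ for a single part $V$. The landmarks of these ends coincide or are joined by an edge, whose length is at most the $M$-length of the curve plus $4\eta$. It thus suffices to split any curve $\gamma$ into at most $2L$ covered pieces.

By (P2), a connected subset of $U[V]$ that misses $U[X_V]$ lies in $U[V']$ for one child $V'$, because $\partial V'\subset X_V$. Descending from the root, we find a part $V$ such that $\gamma$ lies in $U[V]$ and meets $U[X_V]$. Cut $\gamma$ at a point of $U[X_V]$, and orient both halves towards that point.

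Let $y$ be the first point of one half that lies in $U[X_V]$. The portion after $y$ is covered. If a portion remains before $y$, it lies in the closed set $U[V']$ for some child $V'$, and so does $y$. Then $y$ belongs both to a region of $V'$ and to a region outside $V'$. By (ii), $y\in U[\partial V']\subset U[X_{V'}]$. We can thus repeat the argument with $V'$. Each half yields at most $L$ pieces. □

Our lower bounds use the following standard argument.

**Lemma 2.** Let $\rho_0,\dots,\rho_N$ be possible targets with $\|\rho_i-\rho_0\|_\infty>2A\eta$ for all $i\ge1$. Suppose that at each pair of points, $|\rho_i-\rho_0|\le\eta$ for all but at most $s$ indices. Then at least $N/(3s)$ measurements are needed.

*Proof.* Answer with the value of $\rho_0$ whenever this is admissible, and exactly otherwise. Run a learner making $q$ measurements on $\rho_0$ and on a uniformly random $\rho_i$, with the same random bits. The two runs coincide with probability at least $1-qs/N$, and in that event one of them fails. Hence $1-qs/N\le2/3$. □

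We next pass from graphs to fields. The *blow-up* $G^{(c)}$ has vertices $(z,j)$ with $0\le j<c$. Two distinct vertices are adjacent if their regions are equal or adjacent in $G$. Given edge lengths $w$, let $\delta_w$ be the shortest-path distance.

**Lemma 3.** Let $d\ge3$ and $c\ge2$. There is $P\le Cc^{24}$, depending only on $c,d,r$, with the following property. Put $\lambda=P\eta/4$, and let $w_0,\dots,w_N$ be edge lengths on $G^{(c)}$ with values in $[0,3]$. Suppose that:

- (a) $\|w_i-w_0\|_\infty\le\lambda$ for all $i$;
- (b) $\|\delta_{w_i}-\delta_{w_0}\|_\infty>8A\lambda$ for all $i\ge1$;
- (c) at each pair of vertices, $|\delta_{w_i}-\delta_{w_0}|\le\lambda$ for all but at most $s$ indices.

Then $q(\eta,A)\ge N/(Cc^2s)$. The proof uses only isotropic fields $a(x)^2I$. If $c=4$ and all lengths are at least 1, then $a\ge1/C$.

*Proof.* **Drawing the graph.** Place each vertex in its region. Draw an edge inside a region as a segment. Draw an edge between two regions as three segments, with one bend in each half-ball of (i). All segments have length at most 1.

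Choose the vertices and bends one at a time. Keep each new point at distance at least $\sigma$ from every affine hull of at most three earlier points whose regions are within distance 10 of its own. There are at most $Cc^6$ such hulls. Since $d\ge3$, each excludes a volume of at most $C\sigma$. The choice is thus possible with $\sigma=1/(Cc^6)$.

Two, three or four nearby points then span a parallelotope of volume at least $\sigma$, $\sigma^2$ or $\sigma^3$, respectively. Consequently, segments have length at least $\sigma$. Two segments with a common end form an angle of sine at least $\sigma^2$. Any other two are at distance at least $\sigma^3$.

Let $\Gamma$ be the drawing. By (P1) and (P2), points $x,y\in\Gamma$ are joined inside $\Gamma$ by a path of length at most $C(1+\delta_U(x,y))$. Together with the angle and distance bounds, this gives a path of length at most $P_1\delta_U(x,y)$, where $P_1=C\sigma^{-3}\ge1$.

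**The field.** Put $P=6P_1/\sigma$. On the arc representing an edge $e$, of Euclidean length $\ell_e\in[\sigma,3]$, set $a=w(e)/(P\ell_e)$. Take the smallest incident value at vertices, and set $a=1$ outside $\Gamma$. This gives the last assertion of the lemma. Let $\rho_w$ be the distance of the field $a^2I$.

Let $\kappa_w(x,y)$ be the least cost of a path inside $\Gamma$. Since $a\le1/(2P_1)$ on $\Gamma$, we have $\kappa_w\le\delta_U/2$. Every excursion of a curve away from $\Gamma$ can be replaced by a cheaper path in $\Gamma$ that is at most $P_1$ times longer. Hence $\rho_w=\kappa_w$ on $\Gamma$, and $\rho_w=\delta_w/P$ on vertices. For arbitrary $p,p'\in U$, considering the first and last visits to $\Gamma$ gives
$$\rho_w(p,p')=\min\Big\{\delta_U(p,p'),\ \min_{x,y\in\Gamma}\big[\delta_U(p,x)+\kappa_w(x,y)+\delta_U(y,p')\big]\Big\}.\tag{4}$$

**Arbitrary measurements.** In Eq. 4 we may require $\delta_U(p,x)\le3$. Otherwise a vertex $x_0$ in the region of $p$ is at least as good as $x$, since
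$$\delta_U(p,x_0)+\kappa_w(x_0,x)\le1+\tfrac12\big(1+\delta_U(p,x)\big)\le\delta_U(p,x).$$
The same holds for $y$. Let $Y(p)$ be the set of ends of the arcs that come within distance 3 of $p$. It has at most $Cc$ elements and does not depend on $w$.

A cheapest path in $\Gamma$ either stays in one arc, or consists of two partial arcs and a path between vertices. Eq. 4 and (a) therefore imply
$$P\,|\rho_{w_i}-\rho_{w_0}|(p,p')\le2\lambda+\max_{u\in Y(p),\,u'\in Y(p')}|\delta_{w_i}-\delta_{w_0}|(u,u').$$
By (c), the two distances at $(p,p')$ differ by at most $3\eta/4$ for all but $Cc^2s$ indices. By (b), $\|\rho_{w_i}-\rho_{w_0}\|_\infty>2A\eta$. Lemma 2 concludes. □

**The layered graph.** Fix positive integers $m,J,B,T$, and put
$$k=mJ,\qquad b=2TB,\qquad D=b^J.$$
The $k$ *generators* are the vectors $b^je_h\in\mathbb Z^m$, with $0\le j<J$ and $1\le h\le m$. Each layer of the graph $H$ is a copy of $\{0,\dots,2D-1\}^m$. Consecutive layers are joined by a *step* of one of two kinds.

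- A *gate step* joins every position $x$ to $x$ by an edge of toll 1, called a gate.
- A *$(g,t)$-step*, for a generator $g$ and $1\le t\le B$, joins $x$ to $x$ with toll 0. It also joins $x$ to $x+g$, when that position exists, with toll $(T+2)t$.

A *round* lists all $kB$ steps of the second kind. The graph $H$ consists of $T+1$ gate steps, numbered from 0 to $T$, separated by $T$ rounds. It has $\nu=TkB+T+1$ steps. A path is *forward* if it visits layers in increasing order. Its total toll is at most $\Theta=\nu(T+2)B$.

A *line* is a pair $i=(x,v)$ with $x\in\{0,\dots,D-1\}^m$ and $v\in\{1,\dots,B\}^k$. Its path starts at $x$ and moves in a $(g,t)$-step exactly when $t\le v_g$. It crosses gate step $n$ at position $x+n\sum_gv_gg$, which stays in range. The number of lines is
$$D^mB^k=D^{2m}(2T)^{-k}.\tag{5}$$

For vertices joined by a forward path, let $\tau_0(u,u')$ be the least toll of such a path. Define $\tau_i$ in the same way after making the $T+1$ gates of line $i$ free.

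**Lemma 4.** At the two ends of line $i$, we have $\tau_0-\tau_i=T+1$. At any pair joined by a forward path, $0\le\tau_0-\tau_i\le1$ for all but at most $(T+1)^{2k+2}$ lines.

*Proof.* Fix $u,u'$. A forward path between them moves by each generator at most $TB<b$ times. By uniqueness of base-$b$ expansions, all these paths make the same number of moves by each generator. They also cross the same number of gates.

Call such a path *economical* if it minimizes the toll paid outside the gates. That toll is a multiple of $T+2$, while the gates contribute at most $T+1$. Optimal paths for $\tau_0$ and $\tau_i$ are therefore economical. Hence $\tau_0-\tau_i$ is the largest number of gates of line $i$ on an economical path.

A path is economical exactly when, for each $g$, it moves in the cheapest available $g$-steps. Any such choice stays in range, because positions increase coordinatewise. The path of a line is thus economical, which proves the first claim.

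In general, for each $g$ there is a threshold $t_g$ such that economical paths take all available moves with $t<t_g$ and none with $t>t_g$. They differ only in the at most $T$ steps with $t=t_g$. So they cross a given gate step in at most $(T+1)^k$ positions.

If $\tau_0-\tau_i\ge2$, then line $i$ uses such positions at two different gate steps. Two gates of a line determine $\sum_g v_gg$, hence $v$ and $x$. There are at most $(T+1)^2(T+1)^{2k}$ possibilities. □

Lemma 4 says nothing about paths that go backwards or leave $H$. We make such paths irrelevant by offering a toll-free bypass.

Let $\beta\in\{0,1\}$. Let $\mathcal N$ be a subgraph of $G^{(c)}$ that avoids the vertices $(z,0)$ and has edge lengths in $[\beta,3]$. Extend these lengths to $G^{(c)}$ as follows:

- edges between vertices of the form $(z,0)$ have length $\beta$;
- edges from $(z,0)$ to $(z,j)$ have length 1;
- all remaining edges have length 3.

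**Lemma 5.** Let $\delta_G$ be the hop distance in $G$, and let $\delta_{\mathcal N}$ be the distance in $\mathcal N$, infinite when there is no path. For distinct vertices $u=(z,j)$ and $u'=(z',j')$,
$$\delta_w(u,u')=\min\big\{\delta_{\mathcal N}(u,u'),\ \beta\,\delta_G(z,z')+\mathbf 1_{j\ne0}+\mathbf 1_{j'\ne0}\big\}.\tag{6}$$

*Proof.* Both finite values are attained by paths. An edge of the third kind can be replaced, at no extra cost, by edges of the first two kinds. After this replacement, a path either stays in $\mathcal N$ or visits some vertex $(z'',0)$. In the latter case it pays the two indicator terms, plus at least $\beta$ for each change of region. □

### 4.2. Derivation for Arbitrary Regular Partitions

From now on, let $2\le A\le K$ and put
$$Q=\exp\sqrt{\ln K\,\ln A},\qquad T=\lceil8A\rceil,\qquad B=\lceil Q\rceil.$$
Then $A\le Q$ and $L\le Q^C$. Whenever $k\le1+\ln K/\ln Q$, we have $A^k\le Q^2$, and therefore
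$$b,\ \nu,\ \Theta,\ (2T)^k\ \le\ Q^C.\tag{7}$$

We use the following known result. It is the normalized form of the uniform concurrent flow, with vertex capacities, that every graph of large treewidth supports.

**Proposition 1** ([5]; see [13, Section 3]). Every connected graph $G'$, with $\omega=\omega(G')$, has a vertex set $W$ and, for all $x,y\in W$, a probability distribution on $x$–$y$ paths with the following property. If $x,y$ are independent and uniform in $W$, the random path visits any given vertex with probability $O(\ln(2\omega)/\omega)$. The implied constant is absolute.

**Theorem 2.** There is $C_0=C_0(d,r)$ such that, for every regular partition and every $\eta\le Q^{-C_0}$,
$$q(\eta,A)\ge F(G)\,Q^{-C_0}.\tag{8}$$

*Proof.* Assume first that $d\ge3$. Choose subgraphs $G_j$ attaining Eq. 2, and write $\omega_j=\omega(G_j)$. Let $H_j$ be the layered graph with $m=1$ and with the least $J\ge1$ such that $D\ge\omega_j$. Then $D\le b\omega_j$. Let $k,\nu,\Theta$ denote the largest of their values over $j$. Eq. 7 applies, and by Eq. 5 the total number of lines is
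$$N\ge\Phi(G)(2T)^{-k}.$$

**Excluding backward paths.** Extend $H_j$ to a graph $H_j^+$. Next to each layer, add a path of zero-length edges with one vertex per position. Join it to the layer by a matching of edges of length 1. Join the first vertices of consecutive added paths by edges of length 2. Give each original edge the length $2+\lambda'\cdot\text{toll}$, where $\lambda'\le1/\Theta$ is fixed below.

Consider distinct original vertices in layers $n\le n'$. The best path through added vertices has length $2(n'-n)+2$. A non-forward path in $H_j$ has length at least $2(n'-n)+4$. The distance is therefore $2(n'-n)+\lambda'\tau_i$ if a forward path exists, and $2(n'-n)+2$ otherwise. Distances from added vertices do not depend on the tolls.

The graph $H_j^+$ has diameter at most $2\nu+2$, maximum degree at most 5, and at most $C\nu b\omega_j$ edges.

**Embedding.** Apply Proposition 1 to $G_j$. Map the vertices of $H_j^+$ independently and uniformly to $W$, and route each edge along a random path. The edges split into at most 9 matchings, and the paths of one matching are independent. The expected number of these that visit a given region is at most $\mu=C\nu bL$. By Chernoff's bound, this number exceeds $6\mu$ with probability at most $2^{-6\mu}$. A union bound gives a routing with at most $54\mu$ paths through each region.

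Give each vertex of $H_j^+$, and each interior vertex of each path, its own copy of the region. The $G_j$ are disjoint. So for some $c\le C\mu\le Q^C$, the graph $G^{(c)}$ contains disjoint subdivisions of all the $H_j^+$, avoiding the vertices $(z,0)$. Let $\mathcal N$ be their union.

Divide all lengths by $2\nu+2$. Put the length of each subdivided edge on one fixed edge of its path, and zero on the others. Extend the lengths as in Lemma 5, with $\beta=0$. This defines $w_0$, and freeing the gates of line $i$ defines $w_i$.

**Conclusion.** Take $\lambda=P\eta/4$ and $\lambda'=(2\nu+2)\lambda$. The condition $\lambda'\Theta\le1$ holds if $C_0$ is large.

By Eq. 6, a distance can depend on $i$ only if both vertices lie in one component of $\mathcal N$. It then equals their distance in $\mathcal N$, which is at most 1. Each of these vertices is at distance zero from a fixed vertex of $H_j^+$. Thus, at each pair, $\delta_{w_0}-\delta_{w_i}$ either vanishes for all $i$, or equals $\lambda(\tau_0-\tau_i)$ at a fixed pair of one $H_j$. In the latter case it vanishes for the lines of the other layered graphs.

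Condition (a) of Lemma 3 holds by construction. Lemma 4 gives (b), and gives (c) with $s=(T+1)^{2k+2}$. Hence
$$q(\eta,A)\ge\frac{\Phi(G)}{Cc^2(2T)^{3k+2}}\ge F(G)\,Q^{-C}.$$
The last inequality uses Lemma 1 and Eq. 7.

**The plane.** If $d=2$, then $G$ is planar, so $F(G)=O(K\log K)$ [12]. Let $\rho_0=0$. Define $\rho_z$ by the field equal to $I$ on an open disc of radius $r/4$ in the interior of $R_z$, and to 0 elsewhere. Then $\|\rho_z\|_\infty\ge r/4>2A\eta$, and $\rho_z$ vanishes unless one of its arguments lies in the disc. Lemma 2 gives $q\ge K/6$. □

Theorems 1 and 2 together answer our question.

**Corollary 1.** Consider any sequence of regular partitions with $d,r$ fixed and $K\to\infty$. If $8L\le A\le K^{o(1)}$ and $K^{-o(1)}\le\eta\le Q^{-C_0}$, then
$$q(\eta,A)=F(G)^{1+o(1)}.$$

For instance, one may take $A=8L$ and $\eta=Q^{-C_0}=\exp(-O(\sqrt{\log K\log\log K}))$.

### 4.3. Derivation for Well-Conditioned Local Models

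The fields above are very small along thin curves. On the cube, this can be avoided.

**Theorem 3.** Let $d\ge3$, and let the regions form a grid of $K=n^d$ cubes of diameter 1. There are constants $a_0>0$ and $C_1$, depending only on $d$, with the following property. If $\eta\le Q^{-C_1}$, then reaching accuracy $A\eta$ requires at least $K^{2-2/d}Q^{-C_1}$ measurements, even when the field is known to be $a(x)^2I$ with $a_0\le a\le1$.

*Proof.* Take $m=d-1$ and the largest $J\ge1$ with $2dD\le n$. If no such $J$ exists, the claimed bound is at most 1, and one measurement is needed to tell $I$ from $I/4$. Otherwise $D\ge n/(2db)$, and Eq. 7 applies.

We lay out $H$ in the grid, using the first coordinate as time and the others as position. A gate occupies one time edge. A $(g,t)$-step occupies $|g|+1$ units of time. Its staying edges become straight paths. Its moving edges become staircases that alternate time edges with unit edges in the direction of $g$, beginning and ending with a time edge.

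The total time is at most $4TmBb^{J-1}+T+1\le(2m+1)D<n$, so the layout fits. Each region receives at most three vertices. We obtain a subdivision $\mathcal N$ of $H$ in $G^{(4)}$ that avoids the vertices $(z,0)$.

Give each edge of $\mathcal N$ length 1. Add $\lambda$ times the toll of each edge of $H$ to one fixed edge of its path. Here $\lambda=P\eta/4\le1/\Theta$ if $C_1$ is large. Extend the lengths as in Lemma 5, with $\beta=1$. All lengths lie in $[1,3]$.

Consider distinct vertices of $\mathcal N$ in regions $z,z'$. A path that is forward in one of its two orientations is monotone in every coordinate. Its length is therefore $\delta_G(z,z')+\lambda\cdot\text{toll}\le\delta_G(z,z')+1$. Any other simple path in $\mathcal N$ turns back at a vertex of $H$, where it uses time edges in opposite directions. It has length at least $\delta_G(z,z')+2$, and so does not beat the bypass.

A forward path that starts or ends inside a subdivided edge must follow that edge, and gates are not subdivided. By Eq. 6, at each pair of vertices $\delta_{w_0}-\delta_{w_i}$ either vanishes for all $i$, or equals $\lambda(\tau_0-\tau_i)$ at a fixed pair of $H$. Lemmas 3 and 4, with Eq. 5, give at least
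$$\frac{D^{2m}}{C(2T)^{3k+2}}\ge n^{2d-2}Q^{-C}$$
measurements. □

**Remark.** The fields in both lower bounds can be taken continuous and positive. Each function $a$ above is lower semicontinuous. Replacing it by $\max(a,\alpha)$, with $\alpha>0$ small, changes distances arbitrarily little. The resulting function is an increasing limit of continuous functions with the same bounds. Their distances converge by the Arzelà–Ascoli theorem and lower semicontinuity of length. Both limits are uniform, since all the distances are bounded by $\delta_U$ and hence equicontinuous. Our applications of Lemma 2 involve finitely many targets and hold with strict slack.

## 5. Applications

**The color cube.** Bisect the grid of $K=n^d$ regions recursively along all coordinates. Level $l$ has at most $2^{ld}$ parts, with bags of size $O((n2^{-l})^{d-1})$. The elimination argument of Lemma 1 gives $F(G)=O(K^{2-2/d})$ for $d\ge3$.

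Now consider the unit cube, with measurements of precision $\varepsilon$ and target accuracy $C\varepsilon\log(1/\varepsilon)$. Apply Theorem 1 to regions of diameter about $\varepsilon$, and Theorem 3 to regions of a suitable diameter $\varepsilon^{1-o(1)}$. After rescaling, they show that the necessary and sufficient number of measurements is
$$\varepsilon^{-(2d-2)+o(1)}.$$
The exponent is the dimension of the space of lines in $\mathbb R^d$. For the three-dimensional RGB cube used in [16], this amounts to $K^{4/3+o(1)}$ of the $K^2$ pairs of regions.

The output can be put in the form of C2LM. Take regions of diameter 1, $\eta=1$, and their centers $c_i$ as landmarks. Use the two Mahalanobis models with matrices $0$ and $I$. On $R_i\times R_j$, give the second the weight $\min\{1,\hat\rho(c_i,c_j)/\|c_i-c_j\|\}$, or any weight if $i=j$. This convex combination is uniformly within $8L+4$ of the target.

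**Low intrinsic dimension.** In Corollary 1, the ambient dimension affects only the $o(1)$ term. If $G$ is a tree or a planar graph, the complexity is $K^{1+o(1)}$. If the regions form an $e$-dimensional grid in $\mathbb R^d$, with $3\le e\le d$, it is $K^{2-2/e+o(1)}$. A budget comparable to a spanning tree, up to $K^{o(1)}$, thus suffices exactly when $G$ has almost linear fill-in.

**Non-geodesic targets.** Choose points $p_z$ such that the ball of radius $s=r/2$ around $p_z$ lies in $R_z$. Let $\rho_0(x,y)=\min\{\|x-y\|,2s\}$. For $z\ne z'$, let $\rho_{zz'}$ be the metric obtained from $\rho_0$ by adding a shortcut of length $s$ between $p_z$ and $p_{z'}$.

All these metrics are Euclidean at distances below $s$. Each differs from $\rho_0$ by $s$ at $(p_z,p_{z'})$, and agrees with $\rho_0$ unless one argument lies in each of the two open balls. Lemma 2 shows that $\binom K2/3$ measurements are needed when $2A\eta<s$. Without the geodesic assumption, a constant fraction of the table of C2LM must therefore be measured, whatever the partition.

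## 6. Conclusion

We determined how many pairs of regions are needed to learn a distance generated by local models. For every regular partition, the number is the fill-in of the adjacency graph up to a factor $K^{o(1)}$, and a design computed from the partition alone attains it.

The result has three limits. The lower bounds are asymptotic and are not informative for a few dozen regions. They rely on worst-case measurement errors, and do not settle the cases of exact answers or independent random noise. Finally, we treated well-conditioned fields only on the cube. Finding the parameter that governs such fields on a general partition is a natural next question.

## References

[1] A. Agrawal, P. Klein, and R. Ravi. Cutting down on fill using nested dissection: provably good elimination orderings. In *Graph Theory and Sparse Matrix Computation*. Springer, 1993.

[2] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA*, 32, 1946.

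[3] E. Cohen. Efficient parallel shortest-paths in digraphs with a separator decomposition. *Journal of Algorithms*, 21, 1996.

[4] J. Dibbelt, B. Strasser, and D. Wagner. Customizable contraction hierarchies. *ACM Journal of Experimental Algorithmics*, 21, 2016.

[5] U. Feige, M. Hajiaghayi, and J. R. Lee. Improved approximation algorithms for minimum weight vertex separators. *SIAM Journal on Computing*, 38, 2008.

[6] A. George. Nested dissection of a regular finite element mesh. *SIAM Journal on Numerical Analysis*, 10, 1973.

[7] S. Hauberg, O. Freifeld, and M. J. Black. A geometric take on metric learning. In *NIPS*, 2012.

[8] W. Hesse. Directed graphs requiring large numbers of shortcuts. In *SODA*, 2003.

[9] H. Huang, P. Jiradilok, and E. Mossel. Denoising distances beyond the volumetric barrier. arXiv:2604.00432, 2026.

[10] S. Kannan, C. Mathieu, and H. Zhou. Near-linear query complexity for graph inference. arXiv:1402.4037, 2014.

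[11] A. Kosowski, P. Uznański, and L. Viennot. Hardness of exact distance queries in sparse graphs through hub labeling. arXiv:1902.07055, 2019.

[12] R. J. Lipton, D. J. Rose, and R. E. Tarjan. Generalized nested dissection. *SIAM Journal on Numerical Analysis*, 16, 1979.

[13] D. Marx. Can you beat treewidth? *Theory of Computing*, 6, 2010.

[14] C. Mathieu and H. Zhou. Graph reconstruction via distance oracles. arXiv:1304.6588, 2013.

[15] N. Robertson and P. D. Seymour. Graph minors II: Algorithmic aspects of tree-width. *Journal of Algorithms*, 7, 1986.

[16] V. Zantedeschi, R. Emonet, and M. Sebban. Metric learning as convex combinations of local models with generalization guarantees. In *CVPR*, 2016.
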